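# Exact Maximum Causal Entropy Correlated Equilibria of Two-Player Markov Games Require Exponential Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—The principle of maximum causal entropy selects a correlated equilibrium of a Markov game through a convex program of size exponential in the horizon $T$. This work shows that the exponential cost is unavoidable when regret constraints are imposed exactly and history by history. For explicitly given two-player games, it is EXP-complete to tell whether the maximum causal entropy is zero or nearly as large as the action sets allow. When branching is bounded by a suitable constant, the deterministic time complexity is $2^{\Theta(T)}$ up to polynomial factors, with no complexity conjecture needed. Every deterministic polynomial-time predictor has worst-case log-loss $\Omega(T)$ on some games where $O(\log T)$ is attainable. The polygon of equilibrium payoffs can have $2^{2^{\Omega(T)}}$ corners. With positive but exponentially small slack, approximating the entropy remains PSPACE-hard. The two-player results use the original model, in which deviations affect later recommendations only through the state. All of the results hold for three players when deviations are observed.**

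***Index Terms*—Maximum entropy, causal entropy, correlated equilibrium, Markov games, computational complexity, log-loss.**

## I. Introduction

The principle of maximum entropy [7] chooses the least predictable distribution consistent with what is known, and this choice minimizes worst-case log-loss [5]. Ziebart, Bagnell, and Dey [19] carried the principle over to a process that interacts with a known one. One of their applications is the prediction of strategic play. Extending the one-shot concept of Ortiz, Schapire, and Kakade [12], they define the *maximum causal entropy correlated equilibrium* (MCECE) of a Markov game. It solves a convex program with variables for every history.

In their other application, inverse optimal control, a softened Bellman recursion collapses histories to states. A comparable reduction for games might seem within reach. With two players, the continuation payoffs at a state form a convex polygon, and the recursion defining these polygons is only $T$ levels deep.

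In this work, we show that no such reduction exists for exact equilibria. Solving the full convex program is optimal up to the constant in the exponent, even for a very coarse estimate of the entropy. The predictive guarantee that motivates the MCECE is also out of reach of efficient algorithms, by an exponential margin.

The proofs store an exponentially long tape in the digits of a single promised payoff. A step of a machine is a nonconvex map of that number, which we represent by two convex functions. A constant number of additional stages composes the map with itself. A game of horizon $T$ therefore carries out $2^{\Omega(T)}$ steps of computation.

## II. The Equilibrium Selection Task

Notation is collected in Appendix A, and all proofs appear in Appendix B.

### A. Motivating Example

The following informal example shows how linear incentive constraints can multiply numbers. A player expects a bonus $\theta$ from one part of a game and pays one unit whenever a certain subgame is entered. If she can quit beforehand for zero, the subgame can be entered with probability at most $\theta$. If the subgame is itself worth $\theta$ to a second player, he expects at most $\theta^2$.

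Repetition produces payoffs with exponentially many digits. Our task is to compute with those digits and make the result visible in the entropy.

### B. Games and Equilibria

*Definition 1:* A **Markov game** $G$ has finitely many states, an initial state, finite action sets at each state, rational payoff vectors $u(s,a)$, rational transitions $\mathcal T(s'|s,a)$, and a horizon $T$ written in unary. We write $|\mathcal A|$ for the largest number of joint actions at a state. The **branching** is at most $B$ if every state has at most $B$ joint actions and $B$ possible successors.

A **profile** $\pi$ draws a joint recommendation $a$ given the history $h$ and tells each player her component. If $a'$ is actually played and $s'$ follows, the new history is $h[a,a',s']$. It always records $a$ and $s'$. We consider two settings.

- **(H)** There are two players, and $a'$ is not recorded. This is the deviation model of [19, Eq. (27)].
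- **(O)** There are three players, and $a'$ is recorded, so deviations can be punished directly.

For a history $h$ ending in $s$, define the payoff vectors

$$Q(h,a,a')=u(s,a')+\sum_{s'}\mathcal T(s'|s,a')V(h[a,a',s']),\qquad V(h)=\sum_a\pi(a|h)Q(h,a,a),$$

with $V=0$ after the horizon. The regret of player $i$ for switching from $a_i$ to $a_i'$ is

$$R(h,i,a_i,a_i')=\sum_{a_{-i}}\pi(a|h)\big[Q_i(h,a,(a_i',a_{-i}))-Q_i(h,a,a)\big].$$

Let $P_\pi(h)$ be the probability of $h$ under obedient play.

*Definition 2:* A profile is **$\epsilon$-feasible** if $P_\pi(h)R(h,i,a_i,a_i')\le\epsilon$ for every history and switch. It is an **equilibrium** if it is $0$-feasible, and **perfect** if every $R$ is nonpositive. The maximum causal entropy with slack $\epsilon$ is

$$H_\epsilon=\max_{\pi\ \epsilon\text{-feasible}}\ \mathbb E_\pi\sum_{t=1}^T-\log\pi(a_t|h_t).$$

An **exact MCECE** is a maximizer for $\epsilon=0$.

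The constraints are indexed by histories, as in the program [19, Eq. (36)] from which that paper's Theorem 8 is derived. We make no claim about constraints indexed only by the current state, or about optimization over Markov profiles alone.

Every equilibrium we construct is perfect, and every argument excluding an equilibrium uses only feasibility. Our results on exact equilibria therefore hold whether or not perfection is required.

### C. Background

Describing equilibria by promised continuation payoffs follows Abreu, Pearce, and Stacchetti [1]. Approximations of the resulting sets underlie algorithms for correlated equilibria [9], [10] and for principal-agent problems [4].

The closest work is by Zhang, Cheng, and Conitzer [18], who treat two-player turn-taking games with observed deviations. They compute an exact Stackelberg correlated equilibrium in polynomial time, and an approximately optimal $\epsilon$-equilibrium in time polynomial in the input size and $\log(1/\epsilon)$. They note that the payoff curves of the second problem can have doubly exponentially fine resolution.

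Known hardness results concern other models. They include NP-hardness of optimal correlation under imperfect information [16], PPAD-hardness of normal-form correlation with recommendations independent across states [2], and undecidability for Nash equilibria of infinite-duration games [15]. We know of no earlier unconditional exponential lower bound, or doubly exponential corner count, for the games considered here.

Several ingredients have precedents. Outside options enforce payoff constraints in [15], and a default equilibrium creates approximation gaps in [3]. Hartman [6] showed that differences of convex functions can be composed. Piecewise-affine maps simulate machines in [8], and a telescoping sum over iterates of such a map produces a parabola in [17]. Choosing each outcome to contradict a forecaster is a classical diagonal argument [11].

## III. Limits of Maximum Causal Entropy in Games

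Each theorem in this section holds in setting (H) and in setting (O). Fix any $\eta\in(0,1)$.

### A. Computing the Equilibrium

The entropy always lies between $0$ and $T\log|\mathcal A|$. Separating the two ends of this range is already as hard as any exponential-time problem.

*Theorem 1:* Distinguishing $H_0=0$ from $H_0\ge(1-\eta)T\log|\mathcal A|$ is EXP-complete. There is a constant $B$ such that, for branching at most $B$, this problem is solvable in time $2^{O(T)}\mathrm{poly}(|G|)$ and by no deterministic algorithm in time $2^{o(T)}\mathrm{poly}(|G|)$.

*Corollary 1:* Estimating, within $1/3$, the probability that an exact MCECE assigns to a specified first joint action is EXP-hard. Deciding whether some equilibrium gives every player a nonnegative payoff is EXP-complete.

### B. Robust Prediction

A predictor need not be an equilibrium. One might therefore hope to approach the minimax guarantee of [19, Theorem 7] without computing the MCECE.

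A **predictor** maps a game and a history to a rational distribution $\hat\pi(\cdot|h)$. Its **loss** against $\pi$ is $\mathbb E_\pi\sum_t-\log\hat\pi(a_t|h_t)$.

*Theorem 2:* For every deterministic polynomial-time predictor, there are games with arbitrarily large horizon $T$, size $\mathrm{poly}(T)$, and bounded branching in which:

1. the predictor has loss at least $T/3$ against some perfect equilibrium;
2. another prediction rule has loss $O(\log T)$ against every equilibrium, so $H_0=O(\log T)$.

The implied constants may depend on the predictor.

Uniform guessing has loss $O(T)$ in these games, so the given predictor improves on it by at most a constant factor.

### C. The Payoff Polytope

Exponential growth in the number of corners is cited in [19, Section V-A] as an obstacle to representing all equilibrium payoffs. The worst case is a full exponential larger.

*Theorem 3:* There are games with $O(T)$ states and bounded branching whose equilibrium payoff polytope has $2^{2^{\Omega(T)}}$ corners. With bounded branching, it never has more than $2^{2^{O(T)}}$.

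### D. Positive Slack

Positive slack guarantees a strictly positive feasible profile, as the duality theory of [19] requires. It does not make high-precision computation tractable unless P = PSPACE.

*Theorem 4:* Given a game and a rational $\epsilon>0$ written in binary, distinguishing $H_\epsilon\le1$ from $H_0\ge(1-\eta)T\log|\mathcal A|$ is PSPACE-hard.

## IV. Convex Circuits

### A. Definition

Let $I=[-1,1]$.

*Definition 3:* A **convex circuit** defines functions $g_1,g_2,\ldots$ on $I$ by **gates**

$$g_k(x)=\min_{y\in I}\Phi_k(x,y),\qquad \Phi_k(x,y)=\max_\rho\Big\{\ell_\rho(x,y)+\sum_{j=1}^r w_{\rho j}\,g_{k_j}(z_j)\Big\}.\tag{1}$$

Each gate has finitely many terms $\rho$, rational affine functions $\ell_\rho$, and rational weights $w_{\rho j}\ge0$. Its **calls** are distinct pairs $(k_j,z_j)$, where $k_j<k$ and $z_j$ is one of the symbols $x,y$. The circuit is **normalized** if every $g_k$ is 1-Lipschitz and satisfies $|g_k|\le1$.

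Each $g_k$ is convex and piecewise linear, since partial minimization preserves these properties. Dividing every $\ell_\rho$ by a positive constant divides every $g_k$ by it.

### B. Games That Realize Circuits

Define the total regret of a profile by

$$\mathrm{Reg}(\pi)=\sum_hP_\pi(h)\sum_{i,a_i,a_i'}\max\{R(h,i,a_i,a_i'),0\}.$$

It vanishes exactly at equilibria. For a 1-Lipschitz function $g$ on $I$, let $\bar g(x)=\min_{y\in I}\{g(y)+|x-y|\}$. This extends $g$ to a 1-Lipschitz function on $\mathbb R$ and preserves convexity.

With two players, a circuit describes the boundary of the payoff set.

*Lemma 1:* From a normalized circuit one can compute, in polynomial time, a game in setting (H), a state $s_k$ for each gate, and a number $C$ with the following properties. Give the payoff vector $v=(2x-c,-2x-c)$ the coordinates $(x,c)$.

- (a) For every $x\in I$, some perfect equilibrium from $s_k$ has coordinates $(x,g_k(x))$.
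- (b) Every profile from $s_k$ satisfies $c\ge\bar g_k(x)-C\,\mathrm{Reg}(\pi)$.

With three players, it describes the support function.

*Lemma 2:* From a normalized circuit one can compute, in polynomial time, a game in setting (O), states $s_k$, and a number $C$ with the following properties.

- (a) If $-3\le\alpha(x+2)+\beta\le g_k(x)$ throughout $I$, some perfect equilibrium from $s_k$ pays $(\alpha,\beta,0)$.
- (b) For all $x\in I$ and $\phi\in[0,3]$, the payoff $v$ of every profile from $s_k$ satisfies $(x+2)v_1+v_2+\phi v_3\le g_k(x)+C\,\mathrm{Reg}(\pi)$.

Both games end after a number of steps at most linear in the number of gates. If gates have boundedly many terms and calls, the games have bounded branching and $O(1)$ states per gate.

### C. Circuits That Simulate Machines

A **queue machine** has a finite set of integer states and the alphabet $\{0,\ldots,m-1\}$. In state $q$ it removes the first symbol $\sigma$ of its queue, appends $\sigma'$, and enters $q'$, where $(q',\sigma')$ is a function of $(q,\sigma)$.

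Fix the queue length $D=2^n$ and an integer $b\ge32m\max_q(|q|+1)$. The **code** of a configuration is

$$x=8\Big(\frac{qm}{b}+\sum_{j=1}^D\sigma_jb^{-j}\Big)\in[-\tfrac14,\tfrac14].$$

Distinct configurations have distinct codes. Let $F_t(x)$ be the code reached from $x$ after $2^t$ steps, and put $\theta_t=b^{-2^{t+1}}$.

*Lemma 3:* For a fixed queue machine, one can construct in time $\mathrm{poly}(n,t)$ a normalized circuit with $O(n+t)$ gates, each of bounded size, containing functions $g_t^+,g_t^-$ such that at every code $x$,

$$g_t^\pm(x)=\frac{x^2}{4}+\theta_t\Big(\pm F_t(x)-\frac{F_t(x)^2}{4}\Big).\tag{2}$$

The difference of the two functions carries the computation. The quadratic terms cancel in pairs under composition, so the result can be read by comparing one convex function with the known number $x^2/4$.

## V. Conclusion

For exact history-dependent equilibria, the convex program defining the MCECE has essentially optimal size as a route to computation, and no deterministic polynomial-time predictor approaches its guarantee in all games. The constructions depend on very small payoff differences. They say nothing about inverse-polynomial slack or about two players with observed deviations. We also leave open whether Theorem 4 has a matching upper bound.

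## Appendix A: Notational Conventions

Logarithms are natural unless marked, $|G|$ is the length of the game's description, and $\mathrm{EXP}=\mathrm{DTIME}(2^{\mathrm{poly}})$.

A game **ends** by entering an absorbing state with one joint action and zero payoffs. Horizons are chosen long enough for every play to end. Unspecified payoffs are zero. At histories where a constructed profile is unspecified, it follows a fixed Markov equilibrium obtained by backward induction.

We use polynomial-time linear programming [13] and three standard facts [14]:

- Some language is decidable in time $2^{O(k)}$, but not in time $O(2^k)$, on inputs of length $k$.
- A Turing machine may use its own description (the recursion theorem).
- Truth of quantified Boolean formulas is PSPACE-complete.

## Appendix B: Proofs of the Theorems

*Proof of Lemma 1:* For a gate with $r$ calls, put $d=2r+5$. Let $U$ be nine times the largest $d$ in the circuit, and let $M=3U+4$. We use three kinds of state, each of which ends the game after one step.

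- A *constant* pays $(0,0)$ or $(1,1)$.
- At a *box*, each player chooses the other's payoff from $\{-U,U\}$. Every point of $[-U,U]^2$ is an equilibrium payoff.
- At a *wire*, each player says high or low. Both receive $U$ if both say high, and $-U$ otherwise. Their payoffs always agree. Lotteries over unanimous choices attain every common value in $[-U,U]$ in equilibrium.

**Construction.** The state $s_k$ has $d$ distinct successors: a copy of $s_{k_j}$ for each call, one box, $r+2$ wires, and both constants. A copy has the same actions, payoffs, and transitions as its original. Assign one wire to each copy and one to the box.

Consider continuation vectors $V(\sigma)$ at the successors. Let $y$ be the value at the remaining wire, $(x_j,c_j)$ the coordinates at copy $j$, and $(x,c)$ the coordinates of $d^{-1}\sum_\sigma V(\sigma)$. We impose two groups of conditions.

1. At each copy and at the box, $V_2$ equals $V_2$ at the assigned wire.
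2. We have $x,y\in I$, $x_j=z_j$ for every call, and $c\ge\ell_\rho(x,y)+\sum_jw_{\rho j}c_j$ for every $\rho$.

The first group involves only player 2's values. In the second, replace $V_2$ at each copy or box by $V_1$ at its wire, and replace $V_2$ by $V_1$ at wires and constants. The result involves only player 1's values and is equivalent to the original given the first group.

Split equalities into pairs of inequalities. Each inequality can be written

$$\sum_\sigma\omega(\sigma)V_i(\sigma)\le0,\qquad\text{with }\sum_\sigma\omega(\sigma)=0\text{ and }|\omega(\sigma)|\le1/d.\tag{3}$$

To do so, place its constant term on the successor paying $(1,1)$, balance the coefficients on the successor paying $(0,0)$, and rescale.

At $s_k$, each player either *accepts* or *objects* with one of her own inequalities.

- If both accept, the successor is uniform.
- If one objects with $\omega$, the successor has distribution $1/d+\omega$, and the other player receives $-M-U$.
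- If both object, the game ends and each receives $-M$.

No play gives a player more than $U$ in total.

**Part (a).** We use induction on $k$. Given $x$, take a minimizing $y$ in (1) and recommend joint acceptance. Continue at copy $j$ with coordinates $(z_j,g_{k_j}(z_j))$, and call that payoff vector $v^{(j)}$. Give the wires their required values. The desired average $v$, with coordinates $(x,g_k(x))$, is obtained from the box payoff $\beta$ that solves

$$dv_2=2\sum_jv_2^{(j)}+2\beta_2+y+1,\qquad dv_1=\sum_j\big(v_1^{(j)}+v_2^{(j)}\big)+\beta_1+\beta_2+y+1.$$

All entries of $v$ and $v^{(j)}$ have magnitude at most 3. Hence $|\beta_2|\le3d$ and $|\beta_1|\le9d\le U$, so these continuations are available.

An objection is not recorded and therefore leaves the continuations unchanged. Its gain is the left side of (3), which is nonpositive.

**Part (b).** Define the convex *deficit* $e_k(x,c)=\max\{\bar g_k(x)-c,0\}$. We show inductively that it is at most $C_k\,\mathrm{Reg}(\pi)$.

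Conditional on any recommendation other than joint acceptance, one payoff is at most $-M$ and both are at most $U$. Therefore

$$c-|x|=-\tfrac34\max_iv_i-\tfrac14\min_iv_i\ge1.$$

Since $\bar g_k(x)\le1+|x|$, the deficit of such a payoff is zero.

Let $p$ be the probability of joint acceptance. Let $\nu\ge0$ be the largest violation of (3) by the continuations that follow it, and let $R_0$ be the sum of the positive regrets at the first step. When the opponent objects, switching from acceptance to objection changes a payoff of at most $-M$ into $-M$. The regret of switching to $\omega$ is thus at least $p\sum_\sigma\omega(\sigma)V_i(\sigma)$. It follows that $p\nu\le R_0$.

Undoing the rescaling and substitution shows that, after joint acceptance, the second group of conditions holds up to a fixed multiple of $\nu$. Project $x$ and $y$ onto $I$ and use the projected $y$ in (1). The Lipschitz bounds and $\bar g_{k_j}(x_j)\le c_j+e_{k_j}(x_j,c_j)$ give

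$$e_k(x,c)\le\kappa\Big(\nu+\sum_je_{k_j}(x_j,c_j)\Big).$$

Here $\kappa\ge1$ is computable in polynomial time from this gate's coefficients.

Let $\pi_j$ be the continuation at copy $j$, and let $C'\ge1$ bound the constants of earlier gates. By convexity, the overall deficit is at most

$$\kappa\Big(R_0+pC'\sum_j\mathrm{Reg}(\pi_j)\Big)\le\kappa dC'\,\mathrm{Reg}(\pi),$$

because $\mathrm{Reg}(\pi)\ge R_0+(p/d)\sum_j\mathrm{Reg}(\pi_j)$. We may take $C$ to be the product of $\kappa d$ over all gates. ∎

*Proof of Lemma 2:* We use two kinds of state.

- At an *exit* for player $i$, she alone chooses whether to continue or to end the game. Ending it pays her $0$ and the others $-M$.
- At a *vote*, every player names an option. A unanimous option is carried out. Otherwise the game ends and everyone receives $-M$.

Take $M$ to be 5 plus the largest absolute immediate payoff of any option.

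**Construction.** For a gate, choose a rational $\Lambda\ge3$ with $\Lambda\ge\sum_jw_{\rho j}$ for all $\rho$. Put

$$U=3+\max_\rho\Big(\max_{I^2}\ell_\rho+\sum_jw_{\rho j}\Big).$$

Starting at $s_k$, build the following chain of states. Build a copy of the chain for each permutation of the players.

1. An exit for player 3.
2. A vote between the payments $\pm5(-\Lambda,0,1)$.
3. An exit for player 1.
4. A vote between the payments $\pm5(1,-\Lambda,0)$.
5. An exit for player 2.
6. A vote on a pair $(\rho,\psi)$, where $\psi$ is a vertex of the three-dimensional polytope of affine functions satisfying $\ell_\rho-U\le\psi\le\ell_\rho$ on $I^2$.

The option $(\rho,\psi)$ pays the vector $u$ determined by the identity

$$\Lambda\big[u_1+(y+2)u_2+(x+2)u_3\big]\equiv\psi(x,y).$$

It then enters the chain of gate $k_j$ with probability $w_{\rho j}/\Lambda$, and otherwise ends the game. In the called chain, roles $(1,2,3)$ are taken by players $(3,1,2)$ if $z_j=x$, and by players $(2,1,3)$ if $z_j=y$.

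**Part (a).** Let $E_k$ be the compact convex set of affine functions lying between $-3$ and $g_k$ on $I$. Its pointwise maximum is $g_k$, since it contains every supporting line with slope in $[-1,1]$.

Fix $f(x)=\alpha(x+2)+\beta$ in $E_k$. Then $|\alpha|\le2$ and $|\beta|\le5$. Consider the convex hull of all functions $\ell_\rho+\sum_jw_{\rho j}f_j(z_j)$ with $f_j\in E_{k_j}$. Its pointwise maximum is $\Phi_k\ge f$. By the minimax theorem, one member of the hull dominates $f$ on all of $I^2$. Thus there are probabilities $p_\rho$ and lines $f_{\rho j}\in E_{k_j}$ for which

$$\Delta(x,y)=\sum_\rho p_\rho\Big[\ell_\rho(x,y)+\sum_jw_{\rho j}f_{\rho j}(z_j)\Big]-f(x)$$

lies in $[0,U]$ on $I^2$.

At state 6, recommend $\rho$ with probability $p_\rho$ and a random vertex $\psi$ with conditional mean $\ell_\rho-\Delta$. Continue with the equilibria that realize the lines $f_{\rho j}$, which exist by induction. The resulting value satisfies

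$$\Lambda[v_1+(y+2)v_2+(x+2)v_3]\equiv f(x),$$

so it equals $(\beta/\Lambda,0,\alpha/\Lambda)$.

At state 4, use a lottery with mean payment $-(\beta/\Lambda)(1,-\Lambda,0)$. The value there is $(0,\beta,\alpha/\Lambda)$. At state 2, use mean payment $-(\alpha/\Lambda)(-\Lambda,0,1)$. The value there is $(\alpha,\beta,0)$.

Recommend continuing at all exits. Each player has value zero at her own exit, so leaving gains nothing. By the choice of $M$, splitting a vote gains nothing either.

**Part (b).** Fix $x$, $\phi$, and a minimizing $y$. Evaluate payoffs with weights that change after each exit:

$$(x+2,1,\phi)\to(x+2,1,\Lambda(x+2))\to(\Lambda,1,\Lambda(x+2))\to\Lambda(1,y+2,x+2).$$

Each change raises only the weight of the player $i$ who could have left, and by at most $3\Lambda$. If continuing is recommended with probability $p$ and has value $V$, her regret for leaving is $-pV_i$. Passing from the old weights $\lambda$ to the new weights $\lambda'$ therefore gives

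$$p\,\lambda\cdot V\le p\,\lambda'\cdot V+3\Lambda\max\{-pV_i,0\}.$$

The payments at states 2 and 4 have weighted value zero. Leaving or splitting a vote has weighted value at most $-M\le g_k(x)$.

At state 6, the weights divided by $\Lambda$ have the form required by (b) in every called chain. Let $C'\ge1$ bound the constants of earlier gates. By induction, a unanimous option has weighted value at most

$$\psi(x,y)+\sum_jw_{\rho j}g_{k_j}(z_j)\le\Phi_k(x,y)=g_k(x),$$

plus $\Lambda C'$ times the expected total regret of its continuations.

Averaging over the chain proves (b) with constant $3\Lambda C'$. Take $C$ to be the product of $3\Lambda$ over all gates. ∎

*Proof of Lemma 3:* **Scaling.** If $e(y)=\theta y$ with $0\le\theta\le1$, and $|g|\le1$, then

$$\min_{y\in I}\big\{e(y)+\max(g(x)-y,0)\big\}=\theta g(x),$$

with minimizer $y=g(x)$. One gate therefore multiplies a function by $\theta$, and taking $g=e$ squares $\theta$. Starting from $y/b$, we obtain multiplication by $\theta_0,\ldots,\theta_t$, by $\zeta=b^{-D}$, and by $\zeta^2$ with $O(n+t)$ gates.

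**One step.** On a configuration with state $q$ and first symbol $\sigma$, we have $F_0(x)=b(x-\xi_{q,\sigma})$, where

$$\xi_{q,\sigma}=\frac{8(qm+\sigma)}b-\frac{8q'm}{b^2}-\frac{8\sigma'}b\,\zeta.$$

The last two terms total at most $1/(4b)$ in magnitude. These *centers* therefore lie in $[-\frac12,\frac12]$ and are more than $7/b$ apart. Define

$$g_0^\pm(x)=\max_\xi\Big\{\frac{\xi x}2-\frac{\xi^2}4\pm\frac{x-\xi}b\Big\}=\frac{x^2}4+\frac1{b^2}-\frac14\min_\xi\Big(x-\xi\mp\frac2b\Big)^2.$$

At a code $x$, the quantity $|x-\xi\mp2/b|$ is at most $3/b$ for its own center and at least $4/b$ for every other. Substituting $x-\xi=F_0(x)/b$ gives (2) for $t=0$.

Each affine piece has the form $\ell_0+\zeta\ell_1+\zeta^2\ell_2$. The rational affine functions $\ell_0,\ell_1,\ell_2$ do not depend on $n$, and their values and slopes are bounded by 1. So boundedly many further gates compute $g_0^\pm$. Both functions are 1-Lipschitz and bounded by $1/2$ on $I$.

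**Doubling.** Using boundedly many scaling gates, define

$$g_{t+1}^\pm(x)=\min_{y\in I}\Big\{\theta_tg_t^\pm(y)+\max\big(g_t^+(x)-\theta_ty,\ g_t^-(x)+\theta_ty\big)\Big\}.\tag{4}$$

The expression in braces is 1-Lipschitz in $x$ for every $y$, so its minimum is too. If $K_t=\max_\pm\|g_t^\pm\|_\infty$, then $K_{t+1}+1\le(1+\theta_t)(K_t+1)$. Since $\prod_t(1+\theta_t)=1/(1-\theta_0)$ and $K_0\le1/2$, we have $K_t\le1$ for all $t$. The circuit is thus normalized, and the scaling gates apply.

Let $x$ be a code and put $x'=F_t(x)$. By (2), the maximum in (4) equals

$$\frac{x^2}4-\frac{\theta_tx'^2}4+\theta_t|x'-y|.$$

Because $g_t^\pm$ is 1-Lipschitz, the minimum is attained at $y=x'$. This is again a code. With $x''=F_t(x')=F_{t+1}(x)$, we obtain

$$g_{t+1}^\pm(x)=\frac{x^2}4-\frac{\theta_tx'^2}4+\theta_t\Big[\frac{x'^2}4+\theta_t\Big(\pm x''-\frac{x''^2}4\Big)\Big].$$

The terms in $x'$ cancel and $\theta_t^2=\theta_{t+1}$, which proves (2). ∎

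We need three more lemmas before proving the theorems. Put $\lambda=(\frac12,\frac12)$ in setting (H) and $\lambda=(2,1,0)$ in setting (O). Call a game a **test with margin $\gamma\ge0$** if every profile satisfies

$$\lambda\cdot v\le-\gamma+C\,\mathrm{Reg}(\pi),\tag{5}$$

and if, when $\gamma=0$, some perfect equilibrium pays everyone zero. Lemma 1 turns a normalized circuit computing the constant function $\gamma$ into such a test. Lemma 2 does the same for a circuit computing $-\gamma$.

*Lemma 4:* Fix a deterministic one-tape Turing machine. Given an input $w$ and $n\ge2$, one can construct in time $\mathrm{poly}(|w|,n)$ a game with $O(n)$ states, depth $O(n)$, and bounded branching. If $|w|$ and the running time on $w$ are at most $2^{n-2}$, this game is a test whose margin is zero exactly when $w$ is accepted.

*Proof:* We use the convention that the head moves at every step. Arrange $D+1$ tape cells in a circle, with blank symbol $0$ and the control state marked on the scanned cell.

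A queue machine holds one cell in its state and the others in its queue. At each step it sees the held cell and the next one. It performs the Turing machine's move if that move is between these two cells. It then appends the held cell and holds the other. Every $D+1$ steps therefore perform at least one move.

Upon acceptance, the queue machine enters state $0$. Upon rejection, it enters state $1$ in setting (H) and state $-1$ in setting (O). It remains in that state and writes blanks. After $D^2$ steps its code is $0$ or $\pm8m/b$, accordingly.

The initial code $x_0$ has $O(|w|+1)$ bits. Append to the circuit of Lemma 3 the gate

$$\min_{y\in I}\{g_{2n}^+(y)+|y-x_0|-x_0^2/4\}=g_{2n}^+(x_0)-x_0^2/4.$$

By (2), this constant is zero upon acceptance and has the sign of the rejecting state otherwise. Apply Lemma 1 or Lemma 2. ∎

At an **entry state**, each player chooses In or Out. Play continues if all choose In. Otherwise the game ends, and each player who chose In receives $-1$.

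*Lemma 5:* A test of depth $T_0$ can be extended in polynomial time to a game of horizon $T=O(T_0/\eta)$, preserving bounded branching, with the following properties.

- If $\gamma=0$, then $H_0\ge(1-\eta)T\log|\mathcal A|$.
- If $\gamma>0$, every equilibrium chooses Out for all players, and $H_0=0$.
- Given a rational $\gamma_0>0$, one can compute in polynomial time an $\epsilon>0$ such that $\gamma\ge\gamma_0$ implies $H_\epsilon\le1$.

*Proof:* Precede the test by an entry state and $L=\lceil(T_0+1)/\eta\rceil$ free steps. At a free step, every player has as many actions as any player has anywhere, and actions affect neither payoffs nor transitions. Set $T=1+L+T_0$.

If $\gamma=0$, recommend entry, uniform free actions, and then the test's zero-payoff equilibrium, ignoring deviations in the free steps. This is a perfect equilibrium with entropy at least $L\log|\mathcal A|\ge(1-\eta)T\log|\mathcal A|$.

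Now let $\gamma>0$ and consider any profile. Let $p$ be the probability of joint entry and $V$ the value after it. Let $q_i$ be the probability that player $i$ chooses In while someone chooses Out. Her regret for switching to Out is $q_i-pV_i$, so

$$q_i-pV_i\le\mathrm{Reg}(\pi).\tag{6}$$

Since $\|\lambda\|_1\le3$, combining (5) and (6) gives

$$-3\,\mathrm{Reg}(\pi)\le p\,\lambda\cdot V\le-p\gamma+C\,\mathrm{Reg}(\pi).$$

Hence $p\le(C+3)\mathrm{Reg}(\pi)/\gamma$ and $q_i\le\mathrm{Reg}(\pi)+pT\|u\|_\infty$. At an equilibrium, all of these probabilities vanish.

For an $\epsilon$-feasible profile, $\mathrm{Reg}(\pi)$ is at most $\epsilon$ times the number of constraints, which is $2^{\mathrm{poly}(|G|)}$. If $\gamma\ge\gamma_0$, an $\epsilon$ of polynomial bit length therefore ensures

$$q:=p+\sum_iq_i\le\frac1{4T\log|\mathcal A|}.$$

The entropy is then at most $\log2+qT\log|\mathcal A|<1$. ∎

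*Lemma 6:* The equilibria are represented by a rational polytope with $J=2^{\mathrm{poly}(|G|)}$ variables and inequalities, on which payoffs are linear. With bounded branching, $J=2^{O(T)}$. The value $H_0$ can be computed to any fixed additive accuracy in time $\mathrm{poly}(J,|G|)$.

*Proof:* This is the causal polytope formulation of [19]. Let $\mu(h)$ be the product of the recommendation probabilities along $h$, and put $\mu(h,a)=\mu(h)\pi(a|h)$. These variables are characterized by nonnegativity, the value 1 at the initial history, and the equations

$$\sum_a\mu(h,a)=\mu(h),\qquad\mu(h[a,a',s'])=\mu(h,a).$$

By backward induction, $\mu(h)V(h)$ and $\mu(h)R(h,\cdot)$ are linear in $\mu$. Since $P_\pi(h)$ is a fixed multiple of $\mu(h)$, the equilibrium constraints are linear. For perfect equilibria, impose $\mu(h)R(h,\cdot)\le0$ at all histories, and use the backward induction equilibrium where $\mu(h)=0$.

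The entropy is a sum of terms $-\mu\log\mu$ over complete plays, with fixed coefficients in $[0,1]$. Approximate this scalar function within a small multiple of $1/J$ by a rational concave piecewise-linear function with $\mathrm{poly}(J)$ pieces. The result is a linear program of the stated size. ∎

*Proof of Theorem 1:* Lemma 6 gives both upper bounds. For any language in EXP, Lemma 4 applies with $n=\mathrm{poly}(|w|)$, and Lemma 5 completes a polynomial-time reduction.

For the quantitative bound, fix a language decidable in time $2^{O(k)}$ but not $O(2^k)$. Its instances give games with a fixed branching bound, horizon $O(k)$, and size $\mathrm{poly}(k)$. An algorithm running in time $2^{o(T)}\mathrm{poly}(|G|)$ would decide the language in time $2^{o(k)}$, a contradiction. ∎

*Proof of Corollary 1:* Use the same games with $\eta=1/10$, so that $T\ge10$. A profile that enters with probability $p$ has entropy at most $(1+pT)\log|\mathcal A|$. Every exact MCECE therefore has $p\ge4/5$ on accepted inputs and $p=0$ on rejected ones.

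By (5), the test itself has an equilibrium with nonnegative payoffs exactly when its margin is zero. This question belongs to EXP by Lemma 6. ∎

*Proof of Theorem 2:* For a Turing machine $\mathcal M$ and integers $2\le n\le L$, define a game $G(\mathcal M,L,n)$ as follows. An entry state is followed by $L$ votes on a bit. A split vote ends the game and pays everyone $-1$. After a unanimous vote for $\beta$ in round $j$, play moves with probability $1/L$ to the game of Lemma 4 for $\mathcal M$, the input $(L,n,j,\beta)$, and the parameter $n$. Otherwise it proceeds to the next round, or ends after round $L$. Constructing this game does not require running $\mathcal M$.

By the recursion theorem, we may let $\mathcal M$ act as follows on input $(L,n,j,\beta)$.

1. It constructs $G(\mathcal M,L,n)$.
2. It computes bits $\beta_1^*,\ldots,\beta_L^*$ in order. In each round it takes the first bit whose unanimous vote has predicted probability at most $1/2$, given entry and unanimous votes for the preceding bits.
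3. It accepts exactly when $\beta=\beta_j^*$.

For $2\le n\le L$, its running time is at most $L^K$, where the constant $K\ge1$ depends only on the predictor. Take $L$ large and $n=\lceil K\log_2L\rceil+2$. Every embedded game is then a test, with margin zero exactly when $\beta=\beta_j^*$. The horizon is $T=L+O(\log L)$.

Consider an equilibrium that enters with positive probability. By (6), its value after entry satisfies $\lambda\cdot V\ge0$. By (5), no test contributes a positive weighted payoff, while split votes and tests of incorrect bits contribute negative ones. So every vote that is reached is unanimously $\beta_j^*$.

Now consider the rule that predicts these votes and guesses uniformly at the entry state and inside tests. A play enters at most one test, so this rule has loss $O(n)=O(\log T)$ against every equilibrium. Entropy is at most cross entropy, which gives the bound on $H_0$.

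Finally, entering, voting for $\beta_j^*$, and playing the zero-payoff equilibrium of each test is a perfect equilibrium. Against it, the given predictor loses at least

$$\sum_{j=1}^L(1-1/L)^{j-1}\log2\ \ge\ (1-e^{-1})L\log2,$$

which exceeds $T/3$ for large $L$. ∎

*Proof of Theorem 3:* Take the queue machine with the single state $0$ and alphabet $\{0,1\}$ that always writes $0$. For each of its $2^D$ codes, $F_n(x)=0$, so $g_n^+(x)=x^2/4$. A line meets this parabola at most twice. Hence $g_n^+$ has at least $2^{D-1}$ linear pieces.

In the game of Lemma 1, the equilibrium payoffs contain the graph of $g_n^+$ and lie in the epigraph of $\bar g_n^+$. Every interior breakpoint is therefore a corner.

In the game of Lemma 2, the maximum of $(x+2)v_1+v_2$ over equilibria equals $g_n^+(x)$ on $I$. Different linear pieces therefore require different corners.

Both games have $O(n)$ states and depth $O(n)$, while $D=2^n$. This proves the lower bound.

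For the upper bound, the polytope of Lemma 6 has at most $2^J$ vertices, and a linear image has no more. ∎

*Proof of Theorem 4:* Take a prenex quantified formula in variables $\sigma_1,\ldots,\sigma_n\in\{\pm1\}$, with a matrix built from literals by binary conjunctions and disjunctions. Put $d_j=2^{-j-1}$ and encode an assignment by $x(\sigma)=\sum_j\sigma_jd_j\in(-\frac12,\frac12)$. Distinct encodings differ by at least $2^{-n}$.

Call $x^2/2-g(x)$ the *defect* of $g$ at $x$. If $g$ is $K$-Lipschitz, the gate

$$(S_dg)(x)=\min_{y\in I}\{g(y)+K|x+d-y|\}-xd-d^2/2$$

is $(K+|d|)$-Lipschitz. When $x+d\in I$, its defect at $x$ equals the defect of $g$ at $x+d$. The maximum of two functions has the smaller of their defects, and their average has the average defect.

For a literal, start with $g=0$ and $K=0$. For $j=1,\ldots,n$, replace $g$ by the maximum of $S_{-\sigma_jd_j}g$ over the signs $\sigma_j$ consistent with the literal. At $|x|\le1/2$, the resulting defect is

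$$\min_{\sigma\text{ satisfying the literal}}\tfrac12(x-x(\sigma))^2.$$

At an encoded assignment, this is zero if the literal is true and at least $2^{-2n-1}$ otherwise.

Implement disjunction by maximum and conjunction by average. Eliminate quantifiers from the inside outward, combining $S_{d_j}g$ and $S_{-d_j}g$ by maximum for an existential quantifier and by average for a universal one. If $r$ averages are used in total, put $\gamma_0=2^{-2n-1-r}$. The final function has $g(0)=0$ if the formula is true and $g(0)\le-\gamma_0$ otherwise.

Along any path in the circuit, the shifts have total magnitude less than 1. All functions are therefore 1-Lipschitz. A shift raises the supremum norm by at most $3|d|$, so all are bounded by 3.

The gate $\min_y\{g(y)+|y|\}$ computes the constant $g(0)$. Use this constant in setting (O), and use $\max\{g(0)+\gamma_0,0\}$ in setting (H). Divide the circuit by 3 to normalize it.

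The resulting test has margin either zero or at least $\gamma_0/3$. The margin is zero exactly for true formulas in (O), and exactly for false formulas in (H). Since PSPACE is closed under complement, Lemma 5 completes both reductions. ∎

## References

[1] D. Abreu, D. Pearce, and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, vol. 58, 1990.

[2] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang, "Normal-form correlation in Markov games," arXiv:2610.03621, 2026.

[3] V. Conitzer and T. Sandholm, "New complexity results about Nash equilibria," *Games and Economic Behavior*, vol. 63, 2008.

[4] J. Gan, R. Majumdar, D. Mandal, and G. Radanovic, "Stochastic principal-agent problems: Efficient computation and learning," arXiv:2306.03832.

[5] P. D. Grünwald and A. P. Dawid, "Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory," *Annals of Statistics*, vol. 32, 2004.

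[6] P. Hartman, "On functions representable as a difference of convex functions," *Pacific Journal of Mathematics*, vol. 9, 1959.

[7] E. T. Jaynes, "Information theory and statistical mechanics," *Physical Review*, vol. 106, 1957.

[8] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoretical Computer Science*, vol. 132, 1994.

[9] L. Mac Dermed and C. L. Isbell, "Solving stochastic games," in *Proc. Neural Information Processing Systems*, 2009.

[10] C. Murray and G. Gordon, "Multi-robot negotiation: Approximating the set of subgame perfect equilibria in general-sum stochastic games," in *Proc. Neural Information Processing Systems*, 2007.

[11] D. Oakes, "Self-calibrating priors do not exist," *Journal of the American Statistical Association*, vol. 80, 1985.

[12] L. E. Ortiz, R. E. Schapire, and S. M. Kakade, "Maximum entropy correlated equilibria," in *Proc. International Conference on Artificial Intelligence and Statistics*, 2007.

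[13] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[14] M. Sipser, *Introduction to the Theory of Computation*, 3rd ed. Cengage, 2013.

[15] M. Ummels and D. Wojtczak, "The complexity of Nash equilibria in stochastic multiplayer games," *Logical Methods in Computer Science*, vol. 7, 2011.

[16] B. von Stengel and F. Forges, "Extensive-form correlated equilibrium: Definition and computational complexity," *Mathematics of Operations Research*, vol. 33, 2008.

[17] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.

[18] H. Zhang, Y. Cheng, and V. Conitzer, "Efficiently solving turn-taking stochastic games with extensive-form correlation," arXiv:2412.16934.

[19] B. D. Ziebart, J. A. Bagnell, and A. K. Dey, "The principle of maximum causal entropy for estimating interacting processes," *IEEE Transactions on Information Theory*, vol. 59, 2013.
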